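# PSEUDOCONVEX SETS IN METRIC LINEAR SPACES

Claude

*Autonomous unpublished manuscript*

**Introduction and preliminaries.** Pseudoconvex sets were introduced by Guignard [8] to make first order conditions sufficient for an optimum. Borwein and O'Brien [2] proved that a closed pseudoconvex set is convex if it is a weakly compact subset of a normed space, or if it lies in a superreflexive space. Borwein [1] strengthened these results, and the smooth variational principle [3] gives the same conclusion in every separable Banach space. The counter-examples in [2] come from convex sets without support points, which have been studied by Klee [11], Peck [12], Borwein and Tingley [4] and Fonf [7].

We ask which spaces are characterized by the implication "pseudoconvex implies convex". For metrizable topological vector spaces, locally convex or not, there are three different answers. The implication holds for all separable closed sets exactly when the space is a Banach space. It holds for all separable closed bounded sets exactly when the dual separates points and a single seminorm controls compactness in bounded sets. In a complete space it holds for all compact sets exactly when the dual separates points.

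We also determine the separable metrizable spaces in which a nontrivial closed set can have the same tangent cones as an open set. In $L_p[0,1]$, $0<p<1$, the typical compact set does. In the reflexive Fréchet space $\ell_2^{\mathbb N}$ some closed bounded set does, although every non-empty closed bounded convex set there has support points.

Finally we show that separability is needed even for weakly closed bounded sets. A weakly closed, bounded, disconnected pseudoconvex set was obtained in [2] by giving up either completeness or normability. We construct one in a Banach space.

## 1. Definitions.

Throughout, $X\neq\{0\}$ is a real metrizable topological vector space with continuous dual $X^*$. We say that $X$ is a Banach space if it is complete and normable. We fix an F-norm defining the topology, so that
$$\|x+y\|\le\|x\|+\|y\|,\qquad \|\lambda x\|\le\|x\|\quad(|\lambda|\le1).$$
An F-norm need not be homogeneous. Put $B_\varepsilon=\{x:\|x\|<\varepsilon\}$, and let $p_\varepsilon$ be the Minkowski functional of $\operatorname{co}B_\varepsilon$. This is a continuous seminorm. By the Hahn–Banach theorem it vanishes at every vector annihilated by $X^*$.

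DEFINITION 1. For $a\in A\subset X$, the *tangent cone* $T(A,a)$ consists of those $h$ for which $a+t_nh_n\in A$ for some $h_n\to h$ and positive $t_n\to0$. Its closed convex hull is $P(A,a)$. A closed set $A$ is *pseudoconvex* if $A-a\subset P(A,a)$ for all $a\in A$.

These are the notions of [2], and they make sense without local convexity. The cone $T(A,a)$ is closed. For convex $A$ it is the closed convex cone generated by $A-a$. A continuous linear map $\pi$ sends $P(A,a)$ into $P(\pi A,\pi a)$, so the image of a pseudoconvex set is pseudoconvex whenever it is closed.

DEFINITION 2. A set $A$ is *tangentially open* if $T(A,a)=X$ for all $a\in A$.

Unions of translates of a tangentially open set are tangentially open. If a closed set $A$ is tangentially open in some closed subspace of $X$, then
$$A-a\subset T(A,a)\qquad(a\in A),\tag{1}$$
and so $A$ is pseudoconvex.

DEFINITION 3. A continuous seminorm $p$ is *proper* if every bounded sequence in $X$ which is $p$-Cauchy has a subsequence converging in $X$.

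REMARK. A continuous seminorm dominating a proper one is proper, and a space with a proper seminorm is complete. In a Fréchet–Montel space the zero seminorm is proper. Terzioğlu and Vogt [15] call a Fréchet space *locally normable* if one continuous norm induces the topology of every bounded set. Such a norm is proper.

DEFINITION 4. An *$(h,\varepsilon)$-step* leads from a point $a$ to a point $a+t(h+u)$, where $0<t<\varepsilon$ and $u\in B_\varepsilon$. A set $D$ is *$(h,\varepsilon)$-invariant* if from each of its points some $(h,\varepsilon)$-step leads to a point of $D$.

If $D$ is $(h,\varepsilon)$-invariant, so are $D+S$ for any set $S$, and $\lambda D$ for $0<\lambda\le1$. So is $\operatorname{co}D$, as one sees by moving one term of a convex combination. If $A$ is $(h,\varepsilon)$-invariant for arbitrarily small $\varepsilon$, then $h\in T(A,a)$ for all $a\in A$.

DEFINITION 5. A sequence $(y_n)$ is *separated* if $\inf_{m\ne n}\|y_m-y_n\|>0$. A set is *$\delta$-sparse* if each of its subsets of diameter less than $\delta$ is finite. It is *sparse* if this holds for some $\delta>0$. Sparse sets are closed.

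## 2. Convexity and seminorms.

The first proposition is a standard consequence of the Borwein–Preiss principle [3], which we use in the following form. Let $g\not\equiv+\infty$ be lower semicontinuous and bounded below on a Banach space with Gâteaux smooth norm. Then there are a point $a$ and a continuous convex Gâteaux differentiable function $\varphi$ such that $g+\varphi$ attains its minimum at $a$ and $\|\varphi'(a)\|\le\frac12$.

PROPOSITION 1. *If $A$ is a non-empty closed subset of a separable Banach space, then $\bigcap_{a\in A}(a+P(A,a))\subset A$. In particular, if $A$ is pseudoconvex then it is convex.*

**Proof.** Take an equivalent smooth norm and let $y\notin A$. Apply the principle to the function equal to $\|\cdot-y\|$ on $A$ and to $+\infty$ elsewhere. The locally Lipschitz function $\|\cdot-y\|+\varphi$ is minimized over $A$ at $a$, and has a Gâteaux derivative $f$ there. Hence $f\ge0$ on $T(A,a)$, and so on $P(A,a)$. But $f(y-a)\le-\frac12\|y-a\|<0$, so $y\notin a+P(A,a)$. If $A$ is pseudoconvex, it therefore equals the intersection, which is convex. ∎

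PROPOSITION 2. *Suppose that $X^*$ separates points and that $A$ is separable, closed and pseudoconvex. Suppose also that, for some continuous seminorm $p$, every $p$-Cauchy sequence in $A$ has a convergent subsequence. Then $A$ is convex.*

**Proof.** For a continuous seminorm $q\ge p$, let $\pi_q$ be the canonical map into the completion $X_q$ of $(X/\ker q,q)$. The hypothesis on $p$ makes $\pi_qA$ closed. It is also separable and pseudoconvex, so it is convex by Proposition 1, applied in its closed span.

Let $y\in\operatorname{co}A$. It follows that each set $A_q=\{a\in A:q(a-y)=0\}$ is non-empty. These sets are compact, by the hypothesis on $p$, and $A_q\cap A_{q'}=A_{q+q'}$. Hence they have a common point $a$. Taking $q=p+|f|$ gives $f(a-y)=0$ for every $f\in X^*$, so $y=a\in A$. ∎

PROPOSITION 3. *If $X$ is locally bounded, $X^*$ separates points and $X$ has a proper seminorm $p$, then $X$ is a Banach space.*

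**Proof.** Let $B_r$ be bounded. The kernel of $p$ is locally compact, hence finite dimensional. After adding finitely many terms $|f|$ with $f\in X^*$, we may assume that $p$ is a norm.

If $p$ does not define the topology, there are $0<\rho<r$ and $x_n$ with $p(x_n)\to0$ and $\|x_n\|\ge\rho$. Multiplying by scalars in $(0,1]$, we may assume $\|x_n\|=\rho$. A subsequence then converges to some $x$ with $\|x\|=\rho$ and $p(x)=0$, which is impossible. Completeness was noted in the Remark. ∎

## 3. Sets with large tangent cones.

We construct a small invariant set for each direction and then add these sets together. The closed chains below are a discrete counterpart of the non-constant curves with zero derivative in spaces with trivial dual; see Kalton [9].

LEMMA 1. *If $p_\varepsilon(y-x-\tau h)<\tau$ and $\eta>0$, then some finite chain of one or more $(h,\varepsilon)$-steps leads from $x$ to $y$ within $[x,y]+B_\eta$. In particular, if $X^*$ annihilates $h$, then $B_\eta$ contains a non-empty finite $(h,\varepsilon)$-invariant set.*

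**Proof.** Since $y-x-\tau h\in\tau\operatorname{co}B_\varepsilon$, we can write $y-x=\sum_{i=1}^m t_i(h+u_i)$ with $t_i>0$ and $u_i\in B_\varepsilon$. Make the moves $t_i(h+u_i)/N$ for $i=1,\dots,m$, and repeat this $N$ times in all. The points visited are
$$x+\frac rN(y-x)+\frac1N\sum_{i\le l}t_i(h+u_i)\qquad(0\le r<N,\ 0\le l\le m).$$
For large $N$ this is a chain as required. For the last assertion take $x=y=0$ and $\tau=1$. ∎

When closed chains are not available, we follow a polygon which escapes from every compact set.

LEMMA 2. *If $(y_n)$ is separated, there are $\delta>0$ and points $z_j=\pm y_{n_j}$, with $n_1<n_2<\cdots$, such that the segments $S_j=[z_j,z_{j+1}]$ satisfy $\operatorname{dist}(S_i,S_j)\ge\delta$ whenever $j\ge i+2$.*

**Proof.** Choose $\delta>0$ with $\|y_m-y_n\|\ge10\delta$ for $m\ne n$. If $K$ is compact, then $K+B_{4\delta}$ is covered by finitely many translates of $B_{5\delta}$, so it contains only finitely many $y_n$.

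Write $K_0=\{0\}$ and $K_j=\operatorname{co}\{\pm z_1,\dots,\pm z_j\}$. We arrange inductively that
$$z_j\notin3K_{j-1}+B_{4\delta},\qquad S_j\cap(K_{j-1}+B_\delta)=\emptyset.\tag{2}$$
This suffices, since $S_i\subset K_{j-1}$ for $i\le j-2$.

Let $z_1$ be any term outside $B_{4\delta}$. Given $z_1,\dots,z_j$, choose a later term $y\notin3K_j+B_{4\delta}$. We claim that one of the segments $[z_j,\pm y]$ misses the balanced set $W=K_{j-1}+B_\delta$. Otherwise
$$(1-s)z_j+sy\in W,\qquad(1-s')z_j-s'y\in W$$
for some $s,s'\in[0,1]$. If $s\ge\frac12$ or $s'\ge\frac12$, then $y\in2W+K_j\subset3K_j+B_{2\delta}$, which is false. Dividing by $1-s$ and $1-s'$, we therefore find $\sigma,\sigma'\ge0$ with $z_j+\sigma y$ and $z_j-\sigma'y$ in $2W$. As a convex combination of these two points, $z_j$ lies in $2K_{j-1}+B_{4\delta}$, contrary to (2). This proves the claim, and we choose $z_{j+1}=\pm y$ accordingly. ∎

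LEMMA 3. *Suppose that $B_\varepsilon$ contains a separated sequence $(y_n)$ with $p_\varepsilon(y_n)\to0$. Then for each $h\in X$ there is a countable sparse $(h,\varepsilon)$-invariant set $D$ with $0\in D\subset B_{5\varepsilon}$. If $(y_n)$ is bounded, $D$ can be taken bounded.*

**Proof.** We may assume that $\sum p_\varepsilon(y_n)<\infty$. Take $z_j$, $S_j$ and $\delta$ from Lemma 2, and put
$$\tau_j=p_\varepsilon(z_{j+1}-z_j)+2^{-j},\qquad r_j=\sum_{i\ge j}\tau_i,\qquad w_j=z_j-r_jh.$$
Then $r_j\to0$ and $w_{j+1}-w_j-\tau_jh=z_{j+1}-z_j$. Lemma 1 gives a chain from $w_j$ to $w_{j+1}$ whose points form a finite set
$$F_j\subset[w_j,w_{j+1}]+B_{1/j}\subset S_j+B_{\eta_j},\qquad \eta_j=\|r_jh\|+1/j\to0.$$
Choose $J$ with $\eta_j<\min(\varepsilon,\delta/3)$ for $j\ge J$, and let $D'=\bigcup_{j\ge J}F_j$.

The set $D'$ is $(h,\varepsilon)$-invariant, because each chain ends where the next begins. It is sparse, because $\operatorname{dist}(F_i,F_j)\ge\delta/3$ for $J\le i\le j-2$. Also $D'\subset B_{3\varepsilon}$ and $w_J\in B_{2\varepsilon}$, so $D=D'-w_J$ is as required.

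If $(y_n)$ is bounded, so is $\bigcup S_j$. Then $D'$ is bounded, being contained in the sum of this set and a null sequence. ∎

Say that $X$ has *property* (H) if the hypothesis of Lemma 3 holds for every $\varepsilon>0$. Say that it has *property* (H$_b$) if the sequences can also be chosen bounded.

LEMMA 4. *Let $X$ be complete.*

(i) *If $X$ has no proper seminorm, then it has* (H$_b$).

(ii) *If $X$ is not locally bounded, then it has* (H).

(iii) *If $X$ has either property, then some closed separable subspace has the same property.*

**Proof.** (i) Since $p_\varepsilon$ is not proper, there is a bounded $p_\varepsilon$-Cauchy sequence $(x_n)$ with no convergent subsequence. By completeness we may assume that $\|x_m-x_n\|\ge2c>0$ for $m\ne n$. A translate of $B_c$ contains at most one $x_n$. Hence we can successively choose $n_j>j$ so that the vectors $y_j=x_{n_j}-x_j$ are at mutual distance at least $c$. They form a bounded sequence, and $p_\varepsilon(y_j)\to0$. For a large integer $N$ the vectors $y_j/N$ lie in $B_\varepsilon$, and their mutual distances are at least $c/N$.

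(ii) Since $B_\varepsilon$ is unbounded, there is $c>0$ such that no positive multiple of $B_\varepsilon$ lies in $B_{2c}$. For a finite set $F$, a small multiple of $F+B_c$ does lie in $B_{2c}$. Hence $n^{-1}B_\varepsilon\not\subset F+B_c$, and we can choose $y_n\in n^{-1}B_\varepsilon$ at distance at least $c$ from its predecessors. Then $y_n\in B_\varepsilon$ and $p_\varepsilon(y_n)\le1/n$.

(iii) For each $\varepsilon=1/m$, take a suitable sequence $(y_n)$. Write $y_n$ as $p_\varepsilon(y_n)+1/n$ times a convex combination of vectors in $B_\varepsilon$. The closed span of the countably many vectors used has the property. ∎

PROPOSITION 4. *Let $X$ be separable and complete, with property* (H). *Then there are a closed tangentially open set $A$ and a point $x$ such that $0\in A$ and $\pm x\notin A$. Under* (H$_b$), *$A$ can be taken bounded.*

**Proof.** Let $(h_k)$ list each member of a countable dense set infinitely often. Using Lemma 3, choose successively positive numbers $\varepsilon_k,\delta_k$ and countable $\delta_k$-sparse $(h_k,\varepsilon_k)$-invariant sets $D_k$ such that
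$$0\in D_k\subset B_{5\varepsilon_k},\qquad\varepsilon_{k+1}\le\min(\varepsilon_k/2,\ \delta_k/40).$$
At the first stage, pick $x\notin D_1\cup(-D_1)$ and decrease $\delta_1$ so that $\operatorname{dist}(\pm x,D_1)\ge\delta_1$. Put
$$A=\Big\{\sum_{k=1}^\infty d_k:\ d_k\in D_k\Big\}.$$
The series converge, and
$$\Big\|\sum_{i>k}d_i\Big\|<10\varepsilon_{k+1}\le\delta_k/4.\tag{3}$$
Thus $0\in A$ and $\pm x\notin A$. For each $k$, the set $A$ is the sum of $D_k$ and another set, so it is $(h_k,\varepsilon_k)$-invariant. Hence every $T(A,a)$ contains a dense set, and therefore equals $X$.

To see that $A$ is closed, let $a^n=\sum_kd_k^n\to a$. Suppose that we have passed to a subsequence along which $d_i^n=d_i$ for all $i<k$. By (3),
$$\|d_k^n-d_k^m\|\le\|a^n-a^m\|+\delta_k/2\le3\delta_k/4$$
for large $m,n$ in this subsequence. By sparseness, $d_k^n$ has a constant value $d_k$ along a further subsequence. This defines $d_k\in D_k$ for every $k$, and (3) gives $\|a-\sum_{i\le k}d_i\|\le10\varepsilon_{k+1}$. So $a=\sum d_k\in A$.

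Under (H$_b$) take every $D_k$ bounded. Given $\eta>0$, choose $k$ with $10\varepsilon_{k+1}<\eta$. For small $\lambda>0$ we have $\lambda(D_1+\dots+D_k)\subset B_\eta$, and so $\lambda A\subset B_{2\eta}$. Thus $A$ is bounded. ∎

PROPOSITION 5. *Let $X$ be complete, and suppose that $X^*$ does not separate points.*

(i) *$X$ contains a disconnected compact set satisfying* (1).

(ii) *If $X$ is separable, it contains a closed tangentially open set other than $\emptyset$ and $X$.*

**Proof.** Let $e\ne0$ be annihilated by $X^*$. By Lemma 1 there are non-empty finite $((-1)^ke,2^{-k})$-invariant sets $D_k$. Choose $0<\lambda_k\le1$ with $C_k=\lambda_k\operatorname{co}D_k\subset B_{2^{-k}}$. The set $C=\sum_kC_k$ is convex, and it is compact as a continuous image of $\prod C_k$. It inherits the invariance of every $C_k$, so $\pm e\in T(C,c)$ for all $c\in C$. Since $T(C,c)$ is a convex cone,
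$$C-c+\mathbb Re\subset T(C,c)\qquad(c\in C).\tag{4}$$

(i) Choose $M$ with $Me\notin C-C$. Then $C\cup(C+Me)$ is compact and disconnected, and it satisfies (1) by (4).

(ii) Take vectors $v_i$ with dense span and $\sum\|v_i\|<\infty$. The set $K=\{\sum t_iv_i:|t_i|\le1\}$ is compact, convex and symmetric. Put $r(s)=s/(1+s)$ and
$$A=C+\bigcup_{s\ge0}\big(se+r(s)K\big).$$
This set is convex because $r$ is concave and $0\in K$. It is closed because $C$ and $K$ are compact and $s$ remains bounded along any convergent sequence in $A$. It is $\sigma$-compact and $X$ is infinite dimensional, so $A\ne X$ by Baire's theorem.

If $a=c+se+r(s)k\in A$, then $A-a\supset e+(r(s+1)-r(s))K$. Also $-e\in T(A,a)$ by (4). The closed convex cone $T(A,a)$ therefore contains $K$, and so equals $X$. ∎

For normed spaces the next proposition is Fonf's theorem [7]. We give a proof which avoids local convexity. The power series device in it goes back to Klee [10].

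PROPOSITION 6. *If $X$ is separable and incomplete, it contains a non-empty closed bounded convex tangentially open set.*

**Proof.** Let $\hat X$ be the completion, and fix $z\in\hat X\setminus X$. Take $e_0,e_1,\dots$ in $X$ with dense span and $\sum\|e_l\|<\infty$. For $n\ge1$ put $g_n=\sum_{l=0}^nn^{-l}e_l$, and choose $0<\lambda_n\le1$ with $\sum\|\lambda_ng_n\|<\infty$.

Approximate $z-\sum\lambda_ng_n$ sufficiently rapidly by elements of $X$ and take successive differences. This expresses it as $\sum\lambda_nn^{-n}w_n$, with $w_n\in X$ and $\|w_n\|<2^{-n}$ for $n\ge2$. The vectors $v_n=\lambda_n(g_n+n^{-n}w_n)$ lie in $X$ and satisfy $\sum\|v_n\|<\infty$ and $\sum v_n=z$. Let $C$ be the intersection of $X$ with the compact convex set $\{\sum t_nv_n:|t_n|\le1\}\subset\hat X$. It is closed in $X$, bounded and convex, and contains $0$.

Let $c=\sum t_nv_n\in C$. Since $z\notin X$, the sequence $(t_n)$ is neither eventually $1$ nor eventually $-1$. So the closed convex cone $T(C,c)$ contains $v_n$ for infinitely many $n$, and $-v_n$ for infinitely many $n$. For fixed $m$ and $n>m$,
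$$\Big\|n^m\Big(\lambda_n^{-1}v_n-\sum_{l<m}n^{-l}e_l\Big)-e_m\Big\|\le\sum_l\|e_l/n\|+\|w_n\|,$$
and the right side tends to $0$ by dominated convergence. Induction on $m$ now gives $\pm e_m\in T(C,c)$ for all $m$. Hence $T(C,c)=X$. ∎

## 4. Characterizations.

The main theorem can now be assembled.

THEOREM 1. *Let $X$ be a metrizable topological vector space.*

(i) *If $X$ is complete, then every compact pseudoconvex subset of $X$ is convex if and only if $X^*$ separates points.*

(ii) *Every separable closed bounded pseudoconvex subset of $X$ is convex if and only if $X^*$ separates points and $X$ has a proper seminorm.*

(iii) *Every separable closed pseudoconvex subset of $X$ is convex if and only if $X$ is a Banach space.*

*In each case, when the condition fails there is a counter-example with the stronger property* (1).

**Proof.** Sufficiency is Proposition 2. We take $p=0$ in (i), a proper seminorm in (ii), and the norm in (iii). Necessity in (i) is Proposition 5(i).

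Suppose that the condition in (ii) fails. If $X$ is incomplete, the closed span $Y$ of a non-convergent Cauchy sequence is separable and incomplete. Proposition 6 gives a closed bounded set which is tangentially open in $Y$. The union of two disjoint translates of it in $Y$ is a counter-example.

If $X$ is complete and $X^*$ does not separate points, we use Proposition 5(i).

In the remaining case $X$ is complete and has no proper seminorm. By Lemma 4, a closed separable subspace $Y$ has (H$_b$). Take a bounded set $A\subset Y$ and a point $x\in Y$ as in Proposition 4. Then $(A-x)\cup(A+x)$ is closed, bounded and tangentially open in $Y$. It contains $\pm x$ but not $0$, so it is not convex.

For (iii), suppose that $X$ is not a Banach space. By (ii) we may assume that $X^*$ separates points and that $X$ has a proper seminorm. Then $X$ is complete, and by Proposition 3 it is not locally bounded. The preceding paragraph now applies with (H) in place of (H$_b$), and without the boundedness conclusion. ∎

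THEOREM 2. *Let $X\ne\{0\}$ be separable and metrizable.*

(i) *If $X$ is complete, it contains a non-empty compact tangentially open set if and only if $X^*=\{0\}$. In that case the tangentially open Cantor sets are residual among the non-empty compact sets, in the Hausdorff metric.*

(ii) *$X$ contains a non-empty closed bounded tangentially open set if and only if $X^*=\{0\}$ or $X$ has no proper seminorm.*

(iii) *$X$ contains a closed tangentially open set other than $\emptyset$ and $X$ if and only if $X$ is not a Banach space.*

**Proof.** (i) A non-zero $f\in X^*$ attains its maximum over a non-empty compact set $A$ at some point $a$. Then $f\le0$ on $T(A,a)$, so $T(A,a)\ne X$.

Now let $X^*=\{0\}$, and let $\mathcal G(h,\varepsilon)$ be the family of non-empty compact $(h,\varepsilon)$-invariant sets. It is dense, since we can add to any compact set an arbitrarily small finite invariant set from Lemma 1.

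It is also open. Otherwise there are $A_n\to A\in\mathcal G(h,\varepsilon)$ and points $a_n\in A_n$ from which no step leads into $A_n$. We may assume that $a_n\to a\in A$. Some step leads from $a$ to a point $b\in A$, and there are $b_n\in A_n$ with $b_n\to b$. The pairs joined by a step form an open subset of $X\times X$. So a step leads from $a_n$ to $b_n$ for large $n$, a contradiction.

Intersecting over $\varepsilon=1/n$ and a countable dense set of vectors $h$ gives a residual family of tangentially open sets. The Cantor sets are residual too. Indeed, for each $n$, the finite disjoint unions of compact sets with diameters in $(0,1/n)$ form a dense open family. The space of non-empty compact sets is complete, so Baire's theorem finishes the proof.

(ii) Suppose that $p$ is proper and $0\ne f\in X^*$, and put $q=p+|f|$. If $A$ were non-empty, closed, bounded and tangentially open, then $\pi_qA$ would have the same properties in the non-zero separable Banach space $X_q$. This contradicts Proposition 1.

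Conversely, if $X$ is incomplete we use Proposition 6. If $X$ is complete we use (i) when $X^*=\{0\}$, and Lemma 4(i) with Proposition 4 when there is no proper seminorm.

(iii) Proposition 1 excludes such a set in a separable Banach space. By Proposition 3, any other $X$ has no proper seminorm, or is complete with a non-separating dual, or is complete and not locally bounded. These cases are covered by (ii), by Proposition 5(ii), and by Lemma 4(ii) with Proposition 4. ∎

For Fréchet spaces, Theorem 2(iii) is essentially known. A non-normable Fréchet space has $\mathbb R^{\mathbb N}$ as a quotient [6], and one can pull back Klee's unbounded supportless set [11].

COROLLARY 1. *Let $0<p<1$. The typical compact subset of $L_p[0,1]$ is a pseudoconvex Cantor set. In $\ell_p$ every compact pseudoconvex set is convex, but some closed bounded pseudoconvex set is not.*

**Proof.** The dual of $L_p[0,1]$ is trivial. The space $\ell_p$ is locally bounded and not normable, and its dual separates points. By Proposition 3 it has no proper seminorm. ∎

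COROLLARY 2. *In a separable Fréchet space, all closed bounded pseudoconvex sets are convex if and only if there is a proper seminorm. This is so in the intersection $\bigcap_kH^k(\mathbb R)$ of the Sobolev spaces, but not in $\ell_2^{\mathbb N}$.*

**Proof.** The first statement is Theorem 1(ii). The inequality $\|f\|_{H^k}^2\le\|f\|_{L_2}\|f\|_{H^{2k}}$ shows that the $L_2$ norm is proper. A continuous seminorm on $\ell_2^{\mathbb N}$ vanishes on some factor, so it is not proper. ∎

Borwein and O'Brien [2] asked whether relative weak compactness or reflexivity suffices in normed spaces. Since $\ell_2^{\mathbb N}$ is reflexive, even both together do not suffice in Fréchet spaces.

The two conditions in Theorem 1(ii) are independent. Ribe [13] constructed a quasi-Banach space $X$ containing a line $L$, annihilated by $X^*$, such that $X/L$ is isomorphic to $\ell_1$. Since $L$ is finite dimensional, the norm of $\ell_1$ induces a proper seminorm on $X$.

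## 5. Weakly closed sets in Banach spaces.

Let $\Gamma$ be uncountable. It is easy to see, and we claim no novelty for it, that $\{x:\|x\|\ge1\}$ is pseudoconvex in $\ell_1(\Gamma)$. Indeed, $z\pm\|z\|e_\gamma$ is tangent at $a$ whenever $\gamma$ lies outside the supports of $a$ and $z$. This set, however, is weakly dense. Bourgain's bounded weakly closed bushes (see [5]) have no extreme points, but they are countable, so by Proposition 1 they are not pseudoconvex. The following limiting example has all the properties of the example in [2].

THEOREM 3. *Let $\Gamma$ be uncountable.*

(i) *The Banach space $X=c_0(\ell_1(\Gamma))$ contains a weakly closed, bounded, disconnected set $A$ with $P(A,a)=X$ for every $a\in A$. Consequently $\ell_\infty$ contains a weakly closed, bounded, disconnected pseudoconvex set.*

(ii) *The space $X=\ell_1(\Gamma)$ contains a weakly closed disconnected set $A$ with $P(A,a)=X$ for every $a\in A$.*

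**Proof.** Regard $X$ as the $c_0$-sum in (i), and as the $\ell_1$-sum in (ii), of countably many copies of $\ell_1(\Gamma)\oplus_1\ell_1(\Gamma)$. Write its elements as sequences of blocks $x=(u_j,v_j)_{j\ge1}$, and let $|u|$ denote the coordinatewise absolute value. With $\phi(s)=\min\{2,\max\{0,1+s\}\}$, define
$$s_j(x)=4^j\sum_{\gamma\in\Gamma}v_j(\gamma),\qquad\rho_j(x)=\sum_{k>j}2^{-k}\phi(s_k(x)),$$
$$g_j(x)=\max\big\{\|u_j\|-1,\ \big\|4^jv_j-|u_j|\big\|\big\},$$
and put
$$S=\{x:g_j(x)\le\rho_j(x)\text{ for all }j\}.$$

Each $\rho_j$ is a uniform limit of weakly continuous functions, and $0\le\rho_j\le2^{1-j}$. Each $g_j$ is a supremum of continuous functions of finitely many coordinates, so it is weakly lower semicontinuous. Hence $S$ is weakly closed. It contains $0$, and for $x\in S$,
$$\|u_j\|\le2,\qquad|s_j(x)|\le4^j\|v_j\|\le\|u_j\|+2^{1-j}.\tag{5}$$
In case (i) this shows that $S$ is bounded.

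Fix $x\in S$. Let $z\in X$ have zero blocks beyond the $m$-th, and put $M=4^m\|z\|$. Since $\|u_k\|\to0$, all large $k>m$ satisfy $\|u_k\|<1$ and, by (5), $|s_k(x)|<1$. For such a $k$, choose $\gamma$ outside the countable supports of $u_k$ and $v_k$. Let $h^\pm$ be obtained from $z$ by inserting the $k$-th block
$$2^kM(\pm e_\gamma,\ 4^{-k}e_\gamma).$$

Replace $x$ by $x+th^\pm$, with $t>0$ so small that the inequalities $\|u_k\|<1$ and $|s_k|<1$ persist. The constraints change as follows.

- For $j\le m$, the number $g_j$ increases by at most $4^jt\|z\|\le tM$. The number $g_k$ is unchanged, because the two new terms at $\gamma$ cancel. The other $g_j$ are also unchanged.
- For $j\ge k$, the number $\rho_j$ is unchanged. For $j<k$, the $k$-th term of $\rho_j$ increases by $tM$.
- The only other terms of $\rho_j$ which change have index $i\le m$. Their total change is at most $\sum_{j<i\le m}2^it\|z\|$ in absolute value.

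For $j\le m$, the increase of $g_j$ and the possible loss in these other terms add up to at most
$$\Big(4^j+\sum_{j<i\le m}2^i\Big)t\|z\|\le4^mt\|z\|=tM,$$
since $2^i\le4^i-4^{i-1}$. The gain in the $k$-th term covers this. Hence $x+th^\pm\in S$ for all small $t>0$, and so $h^\pm\in T(S,x)$.

The midpoint of $h^+$ and $h^-$ is at distance $2^{-k}M$ from $z$. Letting $k\to\infty$ gives $z\in P(S,x)$. Such vectors $z$ are dense, so $P(S,x)=X$.

By (5), $S$ is disjoint from $S+w$ if the component $u_1$ of $w$ has norm greater than $4$. Then $A=S\cup(S+w)$ is as required.

Finally, $\ell_1([0,1])\subset C[0,1]^*$ embeds isometrically in $\ell_\infty$. Hence $c_0(\ell_1([0,1]))$ embeds isometrically in $\ell_\infty(\ell_\infty)=\ell_\infty$. ∎

The set in (ii) cannot be bounded, because $\ell_1(\Gamma)$ has the Radon–Nikodým property.

PROPOSITION 7. *In a Banach space with the Radon–Nikodým property, every weakly closed bounded pseudoconvex set $A$ is convex.*

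**Proof.** Let $A\neq\emptyset$ and $y\notin A$. There are $f_1,\dots,f_n\in X^*$ such that $g(x)=\sum_if_i(x-y)^2\ge1$ on $A$. In such a space, Stegall's principle [14] says that a lower semicontinuous function, bounded below on a non-empty closed bounded set, attains its minimum there after an arbitrarily small linear perturbation. So $g+f$ attains its minimum over $A$ at some $a$, for some $f\in X^*$ with $|f|<1$ on $y-A$. The functional $g'(a)+f$ is non-negative on $P(A,a)$. Its value at $y-a$ is $-2g(a)+f(y-a)<0$. Thus $A=\bigcap_{a\in A}(a+P(A,a))$, which is convex. ∎

We leave two questions open.

(i) If a Banach space contains a non-convex closed pseudoconvex set, must it contain a weakly closed one?

(ii) In which incomplete metrizable spaces is every compact pseudoconvex set convex?
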